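# Planning under an unknown label map: bounded offsets are decidable, bounded gains are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A label map on a procrustean graph models a change to a robot's sensor, and the usual tests of destructiveness assume that the plan is rewritten for that map. We ask what happens when the map is constant but unknown. We consider finite, state-determined planning problems with rational interval labels, observed through a map $y\mapsto ay+b$, where $(a,b)$ lies in a fixed rational convex polygon, possibly degenerate, with $a>0$. Each such map is harmless by itself. We classify the problem of deciding whether one plan serves for all of them. It takes polynomial time if the polygon is a point, is 2EXPTIME-complete if only the offset $b$ varies, and is undecidable if the gain $a$ varies, however slightly. If the robot may store real readings exactly, the boundary of decidability is unchanged, but the offset case is not primitive recursive.

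## 1 Introduction

A robot's software is often written before anyone knows exactly how its sensors will respond. Two scenarios illustrate the difficulty.

**Example 1.1.** A range finder has slid backward in its bracket. Every reading is now too long by the same unknown amount, at most ten millimeters. Can the robot still be guaranteed to dock?

**Example 1.2.** A thousand sorting robots will ship with identical firmware. The scale factor of each robot's load cell is within one percent of its nominal value. Can one program serve the whole fleet, or must each unit be calibrated at the factory?

Saberifar, Ghasemlou, Shell, and O'Kane [1] model changes to sensors as *label maps* on *procrustean graphs* (p-graphs). They observe that strictly monotone maps, affine ones among them, are non-destructive for filters, and the same holds for plans. The reason is that one can apply the map to the labels of the filter or plan. In our scenarios this remedy is unavailable, because nobody knows which map to apply. Treating the error as noise is too pessimistic, since a robot can learn about a constant error as it works.

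We therefore ask: *when does a single plan solve a problem under every map in a given family?* To our knowledge this question has not been posed for p-graphs. For finite, state-determined problems with one real-valued sensor and rational interval labels, we contribute the following.

1. For a known gain and a bounded unknown offset, a computable grid of readings suffices for any plan, and plan existence is 2EXPTIME-complete (Section 4).
2. For every rational convex polygon of increasing affine maps whose gain is not constant, plan existence is undecidable, even with a known amount of additional noise. It becomes decidable again if the map may be *any* increasing bijection between two rational piecewise-linear bounds (Section 5).
3. For robots that store real readings exactly, the gain case remains undecidable. The offset case is decidable but not primitive recursive (Section 6).

Section 2 states the classification, and Section 3 develops the tools for the lower bounds. Related work and concluding remarks appear in Sections 7 and 8.

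## 2 Plans under an unknown label map

### 2.1 Interval problems and tolerances

We first recall the model of [1]. A p-graph is a finite bipartite directed graph with designated initial vertices. Edges leaving *action vertices* bear sets of actions, and edges leaving *observation vertices* bear sets of observations. An *execution* is a sequence of events that can be traced from an initial vertex. The graph is *state-determined* if it has one initial vertex and the labels leaving each vertex are disjoint.

A planning problem is a p-graph $W$ with a goal region, and a plan is a p-graph $P$ with a termination region. The plan *solves* the problem if:

- their joint executions have bounded length;
- after any joint execution, $W$ permits every action that $P$ offers, and $P$ accepts every observation that $W$ offers;
- every joint execution reaches the termination region, or extends to one that does;
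- every joint execution that reaches the termination region also reaches the goal region.

**Definition 2.1 (interval problem).** An *interval problem* is a state-determined planning problem with finitely many actions, whose goals are action vertices, and whose observation labels are finite unions of real intervals. The finite endpoints, called *thresholds*, are rational and written in binary.

The observation labels of a plan may be arbitrary subsets of $\mathbb R$. Our results about plans also hold if they must be rational intervals, since every plan we construct has that form.

An increasing bijection $h:\mathbb R\to\mathbb R$ turns a *value* $y$ into a *reading* $h(y)$. We write $h(W)$ for the problem obtained by applying $h$ to each observation label.

**Definition 2.2 (solves under a family).** A plan *solves $W$ under* a family $H$ of such maps if it solves $h(W)$ for every $h\in H$. If there is no such plan, $H$ is *destructive* on $W$. For fixed $H$, the problem $\mathrm{Plan}(H)$ asks whether a given interval problem has such a plan.

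**Definition 2.3 (tolerance).** A *tolerance* is the family of maps $y\mapsto ay+b$ with $(a,b)$ in the convex hull of a nonempty finite set of rational points having $a>0$. We call $a$ the *gain* and $b$ the *offset*.

**Theorem 2.1 (classification).** *Let $H$ be a tolerance.*

1. *If $H$ contains one map, $\mathrm{Plan}(H)$ is decidable in polynomial time.*
2. *If $H$ contains several maps, all with the same gain, $\mathrm{Plan}(H)$ is 2EXPTIME-complete.*
3. *Otherwise, $\mathrm{Plan}(H)$ is undecidable.*

*The lower bounds hold for problems $W$ with two actions, in which each observation label is a half-open interval, a ray, or $\mathbb R$, and for which each individual $h(W)$, $h\in H$, is solvable.*

Part 1 is ordinary backchaining from the goal, because $h(W)$ is state-determined. Parts 2 and 3 are proved in Sections 4 and 5.

### 2.2 Policies

It helps to separate a plan's behavior from its graph.

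**Definition 2.4 (policy).** A *policy* $\pi$ assigns to each event sequence an action, or the instruction *sense*, or the instruction *stop*. An execution *follows* $\pi$ if each of its actions is the one prescribed and each of its observations comes after *sense*.

The policy *succeeds* under $H$ if there is an $N$ such that, for every $h\in H$ and every execution $s$ of $h(W)$ following $\pi$:

- $s$ has length at most $N$;
- if $\pi(s)$ is *stop*, then $s$ reaches a goal;
- otherwise, $s$ extends by one event to an execution of $h(W)$ following $\pi$.

For a partition $\mathcal C$ of $\mathbb R$ into *cells*, a *$\mathcal C$-policy* is one that depends on readings only through their cells.

**Lemma 2.2 (plans quantize).** *Some plan solves $W$ under $H$ if and only if some $\mathcal C$-policy succeeds for a finite partition $\mathcal C$. The plan's observation labels can be taken to be cells.*

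*Proof.* Given a plan $P$, let $\mathcal C$ be generated by its labels. Let $\pi$ stop on sequences that reach the termination region. On other sequences, let it sense if an observation is due, and otherwise take the first action that $P$ offers. Executions following $\pi$ are joint executions, so the last two conditions for success hold. A joint execution cannot repeat a pair of vertices of $P$ and $W$, since it could then be pumped. Thus $N=|V(P)||V(W)|$ serves for all $h$.

Conversely, take all executions that follow a successful $\mathcal C$-policy, over all $h\in H$, and replace readings by their cells. The resulting sequences form a finite tree. Regard it as a plan that terminates where the policy stops. Its joint executions with $h(W)$ are exactly the executions of $h(W)$ that follow the policy, so it solves $h(W)$. ∎

**Example 2.1 (a reference measurement).** Let $H$ consist of the maps $y\mapsto y+b$ with $b\in[0,10]$. The world presents the value $0$ and then a second value. The robot must say which of two labels contained the second value.

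If the labels are $\{0\}$ and $\{3\}$, a plan can compare the integer parts of the readings. No plan would exist if the error could change between readings.

If the labels are $(-\infty,0)$ and $[0,\infty)$, a policy can compare the readings, but no plan works. Any finite partition puts two offsets $b<b'$ in one cell. The readings $(b,b)$ under offset $b$ and $(b',b)$ under offset $b'$ then look the same, yet call for different answers.

Once a finite partition $\mathcal C$ is fixed, the problem becomes finite. The *type* of $h$ is the table recording, for each cell $Z$ and label $E$ of $W$, whether $Z$ meets $h(E)$.

**Lemma 2.3 (fixed partitions).** *Given the $m$ types occurring in $H$, one can decide whether a $\mathcal C$-policy succeeds in time polynomial in the size of $W$, in $|\mathcal C|$, and in $2^{m|V(W)|}$.*

*Proof.* This is the subset construction of Reif [2]. Track the set of pairs (type, vertex) consistent with the actions and cells so far. Mark the sets whose vertices are all goals. Then repeatedly mark a set if some action available at all its vertices leads to a marked set, or if all its vertices offer an observation and every cell leads to a marked or empty set. By induction on the number of remaining events, a policy succeeds exactly when the initial set becomes marked. ∎

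## 3 Scripts and probes

Our lower bounds store data in the robot's uncertainty: each candidate map carries a few bits, namely the state the world might be in under that map. Throughout this section, fix a tolerance $H$. Choose an integer $K$ with $h(-K)<0<h(K)$, and a number $K'>|h(\pm K)|$, for all $h\in H$.

### 3.1 Scripts

**Definition 3.1 (script).** A *script* has finitely many lines, a finite memory with given initial contents, and finitely many rational *levels* $d_1<\dots<d_r$. Each line is one action followed by one observation, and has one of four forms.

- **choose.** The robot's action, $u_0$ or $u_1$, selects one of two next lines.
- **announce.** The value lies in $(-\infty,-K)$ or in $[K,\infty)$, and this selects one of two next lines.
- **read.** The value is arbitrary. The memory records which of $(-\infty,d_1)$, $[d_1,d_2),\dots,[d_r,\infty)$ contains it.
- **require** $S$, where $S$ is a condition on the memory. Action $u_0$ proceeds to the next line. Action $u_1$, a *challenge*, leads to a goal sink if $S$ is false and to a non-goal sink if $S$ is true.

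Where unspecified, the only action is $u_0$ and the observation label is $\mathbb R$. Fixed assignments may update the memory between lines. The next line never depends on the memory.

A script describes an interval problem whose action vertices are the two sinks and the pairs (line, memory). Several announcements in a row can select among any finite number of branches. The robot always knows the current line, because the sign of a reading reveals each announcement. It need not know the memory.

**Definition 3.2 (credible).** A *transcript* is a sequence of actions and readings that runs through the script without a challenge, with signs deciding the announcements.

Given a partition $\mathcal C$, an *explanation* of a transcript consists of a map $h\in H$ and a value $y$ for each **read** executed, such that $h(y)$ lies in the cell of the corresponding reading. An explanation determines the memory at all times.

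The transcript is *credible* if, whenever it reaches a line **require** $S$, some explanation of the transcript up to that point satisfies $S$.

Different requirements may use different explanations. Every explanation restricts to an explanation of each prefix.

**Lemma 3.1 (challenges).** *Let $\mathcal C$ be any partition.*

*(a) Suppose that no cell contains both negative and nonnegative numbers. If the robot has a rule for choosing, based on the lines visited, under which credible transcripts have bounded length, then a $\mathcal C$-policy succeeds.*

*(b) If nature can keep the transcript credible forever, whatever the robot chooses, using $\pm K'$ for announcements, then no $\mathcal C$-policy succeeds.*

*Proof.* (a) Follow the rule, challenge the first requirement that no explanation satisfies, and stop at the sink. This depends only on cells and takes bounded time. The true map and values form an explanation, so the challenge reaches the goal.

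(b) Play a supposedly successful $\mathcal C$-policy against nature. Given any explanation, replace the readings at **read** lines by the numbers $h(y)$. The result is an execution of $h(W)$ on which the policy behaves identically. The policy therefore cannot stop without a challenge. It cannot challenge either, since some explanation would then lead to the non-goal sink. So it continues forever, a contradiction. ∎

### 3.2 Probes

We need to single out maps that send a level to a given reading, without using singleton labels.

**Definition 3.3 (probe).** A *probe* reads two values $y_1,y_2$ and then requires that $y_2<d\le y_1$ for some level $d$. An explanation *touches* the level $d$ in this probe if $y_1<d\le y_2$.

In the scripts of Sections 4 and 5, every probe is followed by a requirement which implies that some level was touched. No single explanation meets both requirements. A robot that knows $h$ knows the memory, and can successfully challenge one of the two. Hence each individual $h(W)$ is solvable, as Theorem 2.1 asserts.

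For rational $\delta>0$, let $\mathcal C_\delta$ consist of two rays and finitely many consecutive intervals $[k\delta,(k+1)\delta)$. The intervals must cover $0$ and every $h(d)$ with $h\in H$ and $d$ a level.

**Lemma 3.2 (probes are accurate).** *Under $\mathcal C_\delta$, suppose that some explanation meets a probe's requirement and some explanation touches a level in it. Then one interval $Z$ of length $\delta$ contains $h(y_2)$ for every explanation, and contains $h(d)$ for every explanation that touches $d$.*

*Proof.* The cells are ordered intervals and the maps are increasing. The first explanation shows that the cell of the second reading is at or below the cell of the first. The second explanation shows the reverse. So both readings lie in one cell $Z$. If an explanation touches $d$, then $h(y_1)<h(d)\le h(y_2)$, so $h(d)\in Z$. In particular, $Z$ is not a ray. ∎

Now let $\mathcal C$ be an arbitrary finite partition. Call $z$ *good* if it is a limit of smaller points of its own cell. Nature *probes at* $z$ by supplying $z$ for both readings.

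**Lemma 3.3 (probes are available).** *All but countably many points are good. If nature probes at a good point $z$, every $h\in H$ has a* standard *explanation of the probe, in which $y_2=h^{-1}(z)$ and a level $d$ is touched exactly when $h(d)=z$. If $h(d)=z$ for some $h\in H$ and level $d$, then some explanation meets the probe's requirement.*

*Proof.* Each point of a cell that is not good is the right endpoint of an open interval missing that cell. Within one cell these intervals are disjoint, so there are countably many.

For good $z$, choose $y_1<y_2=h^{-1}(z)$ with $h(y_1)$ in the cell of $z$ and with no level in $(y_1,y_2)$. This is the standard explanation. If $h(d)=z$, exchanging $y_1$ and $y_2$ meets the requirement. ∎

## 4 Destructiveness of an unknown offset

Suppose $H$ has constant gain and more than one map. A known affine change of readings turns $H$ into the family $h_b(y)=y+b$ with $b\in[0,B]$. Multiplying all values and readings by a positive rational rescales $B$ and the thresholds together. Up to polynomial-time reductions, we may therefore treat $B$ as a positive integer given in binary with the input.

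### 4.1 Deciding destructiveness

Clear denominators so that the thresholds are integers in $[-C,C]$, and put $J=[-C,C+B]$. The *grid* $\mathcal G$ consists of the integers of $J$ as singletons, the open unit intervals between them, and the two rays outside $J$.

**Lemma 4.1 (the grid suffices).** *If a plan solves $W$ under $H$, then a $\mathcal G$-policy succeeds.*

*Proof.* Let $\pi$ be a successful $\mathcal C$-policy with $\mathcal C$ finite. Color each $f\in(0,1)$ by the tuple of $\mathcal C$-cells of the numbers $k+f$, for integers $-C\le k<C+B$. Some color class $F$ is infinite. Fix $f^*\in F$.

Let $\rho$ fix the integers of $J$, send every other $z\in J$ to $\lfloor z\rfloor+f^*$, and send the two rays to $-C-1$ and $C+B+1$. Let $\pi'$ apply $\rho$ to each reading and then consult $\pi$. This is a $\mathcal G$-policy.

Consider an execution $s$ of $h_b(W)$. The offset $b$ and the readings in $J$ have finitely many nonzero fractional parts. Replace these by elements of $F$, preserving their order and equalities and keeping all integer parts. Apply $\rho$ to the readings outside $J$. We obtain an offset $b'\in[0,B]$ and a sequence $s'$.

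The comparison of $z-b$ with an integer depends only on the integer parts of $z$ and $b$ and the order of their fractional parts. A reading outside $J$ gives a value beyond all thresholds, for every offset. Hence $s'$ is an execution of $h_{b'}(W)$ along the same path as $s$.

The readings of $s'$ lie in the same $\mathcal C$-cells as those of $\rho(s)$. So $\pi'$ behaves along $s$ as $\pi$ does along $s'$. The conditions for success depend only on the length, the final vertex, and the instruction, so $\pi'$ succeeds. ∎

**Theorem 4.2.** *For a tolerance $H$ with constant gain, $\mathrm{Plan}(H)$ is in 2EXPTIME.*

*Proof.* Offsets in the same open unit interval between integers have the same type for $\mathcal G$. All types are therefore represented by $0,\frac12,1,\dots,B$. Both $B$ and $|\mathcal G|$ are at most exponential in the input size. Apply Lemmas 2.2, 2.3, and 4.1. ∎

### 4.2 Hardness

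**Theorem 4.3.** *For a tolerance $H$ with constant gain and more than one map, $\mathrm{Plan}(H)$ is 2EXPTIME-hard.*

*Proof.* Alternating exponential space equals 2EXPTIME [3]. It therefore suffices to simulate an alternating Turing machine that starts on a blank tape and stays within positions $-L,\dots,L$, with $L$ given in binary. We may assume that every branch halts, every nonfinal configuration has two successors, and every step moves the head by $\pm1$.

Take $B=2L+1$ and levels $0,\pm\frac12,\pm1$. The memory holds the record of the latest probe, a tape symbol *sym* (initially blank), and a flag *head*. The current line holds the machine's control state. The script begins:

> probe; *head* := (touches $0$); **require** *head*.

One step of the machine is simulated as follows.

1. **Announce** a symbol $\sigma$, and **require** *head* and *sym* $=\sigma$.
2. Select a transition for $\sigma$, writing $\sigma'$ and moving by $\Delta$. Use **choose** in existential states and **announce** in universal ones.
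3. Probe, and **require** *head* and (touches $0$).
4. If $-\frac12\le y_2<\frac12$, set *sym* := $\sigma'$. In either case, set *head* := (touches $-\Delta$).

Accepting states loop on **require** false, and rejecting states loop on **require** true. The resulting problem has polynomial size.

*Suppose the machine accepts.* Let $T$ bound the length of its branches, and use $\mathcal C_\delta$ with $(T+2)\delta<\frac14$. In a credible transcript, let $b_0$ be the offset of an explanation meeting the first **require** *head*. We claim that the first $t$ simulated steps form a legal computation, and that if they end with the head at $k_t$, then:

- (i) every explanation with *head* set has $|b-b_0-k_t|\le(t+1)\delta$;
- (ii) every explanation with $|b-b_0-k|\le\frac14$, for an integer $k$, has *sym* equal to the symbol at position $k$.

For $t=0$, (i) follows from Lemma 3.2 and (ii) is immediate. Given (i) and (ii), item 1 forces $\sigma$ to be the scanned symbol, so the transition is legal. In item 3, the interval $Z$ of Lemma 3.2 contains the offset of an explanation with *head* set. Thus every point of $Z$ is within $(t+2)\delta$ of $b_0+k_t$.

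An explanation touching $-\Delta$ has $b-\Delta\in Z$, which gives (i) for $t+1$. An explanation as in (ii) has $y_2+b\in Z$, and so $|y_2-(k_t-k)|<\frac12$. Its symbol is overwritten exactly when $k=k_t$, which gives (ii).

If the robot chooses according to an accepting strategy, a credible transcript never reaches a rejecting state. It cannot pass **require** false, so its length is bounded. Lemmas 3.1(a) and 2.2 give a plan.

*Suppose the machine rejects.* Given any finite $\mathcal C$, choose $b_0\in[L,L+1]$ such that $b_0+k$ is good for every integer $k$. Nature announces the true scanned symbols and follows a rejecting strategy. When the head is at $k_t$, it probes at $b_0+k_t$.

The standard explanation for offset $b_0+k$, where $|k|\le L$, then has $y_2=k_t-k$. By induction it holds the symbol at position $k$, and has *head* set exactly when the head is there. Together with Lemma 3.3, this meets every requirement until the rejecting loop is reached. By Lemmas 3.1(b) and 2.2, there is no plan. ∎

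## 5 Destructiveness of an unknown gain

### 5.1 Undecidability

On a logarithmic scale a gain becomes an offset, but rational thresholds need no longer lie on a grid. Steps of two incommensurable lengths can visit infinitely many points of an arbitrarily short interval. These points crowd together, so we cannot overwrite one by overwriting a fixed neighborhood of it, as in Theorem 4.3. Instead we simulate a queue, in which nothing is ever overwritten.

A *queue machine* is a finite deterministic program acting on an initially empty binary queue. Its instructions enqueue a symbol, dequeue a symbol and branch on it, or halt. It also halts if it tries to dequeue from an empty queue. These machines simulate Turing machines, so their halting problem is undecidable [4].

**Theorem 5.1.** *If the gain is not constant on the tolerance $H$, then $\mathrm{Plan}(H)$ is undecidable.*

*Proof.* We build a script that has a plan exactly when a given queue machine halts.

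*The levels.* The polygon of pairs $(a,b)$ is either a segment or has nonempty interior. If it is a segment, the graphs of its maps all pass through one rational point $(p,q)$. In that case let $A$ be its range of gains and let $Q=\{q\}$. Otherwise, set $p=0$ and choose a nondegenerate closed rectangle $A\times Q$ in the polygon. In both cases $H$ contains
$$y\mapsto q+a(y-p)\qquad\text{for all } a\in A,\ q\in Q.$$

Choose an integer $n\ge2$ so large that
$$\alpha=\log\frac{n}{n-1},\qquad \beta=\log\frac{n+1}{n}$$
have sum at most the length of the interval $\log A$. The ratio $\alpha/\beta$ is irrational. Indeed, $i\alpha=k\beta$ with positive integers $i,k$ would give $n^{i+k}=(n-1)^i(n+1)^k$, whose right side is coprime to $n$.

Fix any positive integer $\kappa$. The levels are
$$p,\qquad c_\uparrow=p+(n-1)\kappa,\qquad c=p+n\kappa,\qquad c_\downarrow=p+(n+1)\kappa.$$

*The script.* The memory holds the record of the latest probe and five flags: *live*, *front*, *back*, $\textit{mark}_0$, and $\textit{mark}_1$. The marks are initially false. In the segment case, *live* is true from the start. Otherwise the script begins:

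> probe; *live* := (touches $p$); **require** *live*.

In both cases it continues:

> probe; *front*, *back* := *live* and (touches $c$); **require** *back*.

For a pointer $X\in\{\textit{front},\textit{back}\}$, define advance($X$) to be:

> **announce** $e\in\{\uparrow,\downarrow\}$; probe; **require** $X$ and (touches $c$); $X$ := *live* and (touches $c_e$).

The machine's instructions are translated as follows.

- Enqueue $\sigma$: advance(*back*); $\textit{mark}_\sigma$ := $\textit{mark}_\sigma$ or *back*.
- Dequeue: advance(*front*); **announce** $\sigma$; **require** *front* and $\textit{mark}_\sigma$; continue at the branch for $\sigma$.
- Halt: loop on **require** false.

*Suppose the machine halts at its $T$-th instruction.* Put
$$\gamma=\min\{\,|i\alpha-k\beta| : i,k\in\mathbb Z,\ |i|,|k|\le T,\ (i,k)\ne(0,0)\,\}>0.$$
Let $a_{\min}$ be the least gain in $H$. Use $\mathcal C_\delta$, with $\delta$ so small that $\eta=2\delta/a_{\min}$ satisfies $2(T+1)\eta<\gamma$.

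Consider a credible transcript and two live explanations, with maps $h,h'$ and gains $a,a'$. We have $|h(p)-h'(p)|\le\delta$, trivially in the segment case and by Lemma 3.2 otherwise. Suppose they touch levels $d,d'\in\{c,c_\uparrow,c_\downarrow\}$ in the same probe. Then $|h(d)-h'(d')|\le\delta$, so
$$|a(d-p)-a'(d'-p)|\le2\delta.$$
Both terms are at least $a_{\min}$, and hence
$$\Bigl|\log a'-\log a-\log\frac{d-p}{d'-p}\Bigr|\le\eta. \tag{1}$$

Let $x_0$ be the logarithm of the gain of an explanation meeting the initial **require** *back*. We claim that, after a pointer has made $i$ advances with $\uparrow$ and $k$ with $\downarrow$, every explanation with that pointer's flag set satisfies
$$|\log a-(x_0+i\alpha-k\beta)|\le(i+k+1)\eta. \tag{2}$$
Initially this is (1) with $d=d'=c$. In an advance, credibility supplies an explanation that has the old flag and touches $c$. Every explanation with the new flag touches $c_e$, and both are live. The last logarithm in (1) is then $\alpha$ for $\uparrow$ and $-\beta$ for $\downarrow$, which proves (2) by induction.

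Now suppose the transcript has followed the machine up to its $m$-th dequeue, in which $\sigma$ is announced and the requirement is met. Some explanation has both *front* and $\textit{mark}_\sigma$ set. It satisfies (2) for a pair $(i,k)$ with $i+k=m$. It acquired the mark during some enqueue of $\sigma$, say the $m'$-th enqueue, when it had *back* set. So it also satisfies (2) for a pair $(i',k')$ with $i'+k'=m'$. Since $m,m'\le T$,
$$|(i-i')\alpha-(k-k')\beta|\le2(T+1)\eta<\gamma.$$
Therefore $(i,k)=(i',k')$ and $m=m'$. That is, an $m$-th symbol has been enqueued, and it is $\sigma$.

Credible transcripts thus follow the machine's actual run and cannot get past its $T$-th instruction. Lemmas 3.1(a) and 2.2 give a plan.

*Suppose the machine never halts.* Let $\mathcal C$ be any finite partition. Take $q\in Q$, choosing a good point in the case with interior. Choose $x_0\in\log A$ so that all the numbers
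$$q+n\kappa\exp(x_0+i\alpha-k\beta),\qquad i,k\in\mathbb Z,$$
are good. This excludes only countably many $x_0$.

Put $x_{m+1}=x_m+\alpha$ if that lies in $\log A$, and $x_{m+1}=x_m-\beta$ otherwise. By the choice of $n$, every $x_m$ lies in $\log A$. Let
$$h_m(y)=q+\exp(x_m)(y-p).$$
Then $h_m\in H$ and $h_m(c)=h_{m+1}(c_e)$, where $e$ is the direction of the step from $x_m$ to $x_{m+1}$.

Nature probes at $q$ to set *live*, if that probe is present, and then at $h_0(c)$. In the $(m+1)$-th advance of either pointer, it announces that direction $e$ and probes at $h_m(c)$. At each dequeue it announces the symbol that the machine actually dequeues.

By Lemma 3.3 and induction, the standard explanation for $h_m$ is live, has a pointer's flag set when that pointer has made $m$ advances, and acquires the mark of the $m$-th enqueued symbol. These explanations, with Lemma 3.3 for the probes themselves, meet every requirement forever. By Lemmas 3.1(b) and 2.2, there is no plan. ∎

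This completes the proof of Theorem 2.1. It also shows that Lemma 4.1 has no counterpart for gains.

**Corollary 5.2 (no computable resolution).** *For $H$ as in Theorem 5.1, no algorithm computes from $W$ a finite partition $\mathcal C$ into rational intervals such that a $\mathcal C$-policy succeeds whenever a plan exists.*

*Proof.* For such a partition, types are constant on the faces of a finite arrangement of rational lines in the $(a,b)$-plane. They can therefore be listed, and Lemma 2.3 would decide $\mathrm{Plan}(H)$. ∎

**Corollary 5.3 (noise).** *Fix a rational $\nu\ge0$. Theorem 5.1 still holds if each $h\in H$ is replaced by the set-valued label map $y\mapsto h([y-\nu,y+\nu])$.*

*Proof.* Take $\kappa>2\nu$ and move each finite endpoint of each label of $W$ inward by $\nu$. The image of this problem under the noisy version of $h$ is exactly $h(W)$. ∎

### 5.2 A decidable relaxation

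The reduction exploits the robot's knowledge that the map is affine. Discarding that knowledge restores decidability.

**Theorem 5.4 (monotone maps in a band).** *Let $g_1\le g_2$ be increasing piecewise-linear bijections of $\mathbb R$, with finitely many pieces and rational coefficients. Let $H$ contain all increasing bijections $h$ with $g_1\le h\le g_2$. Then $\mathrm{Plan}(H)$ is decidable.*

*Proof.* Suppose each threshold $d$ is assigned a number $t_d\in[g_1(d),g_2(d)]$, strictly increasing in $d$. Then some $h\in H$ has $h(d)=t_d$ for all $d$: take any increasing bijection with these values, and form its pointwise median with $g_1$ and $g_2$.

Let $\mathcal G$ consist of the points $g_1(d),g_2(d)$, as singletons, and the open gaps they leave. Given a successful $\mathcal C$-policy $\pi$ with $\mathcal C$ finite, choose in each gap an infinite subset contained in one $\mathcal C$-cell. Let $\pi'$ replace each reading in a gap by a fixed point of that subset, and then consult $\pi$.

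Given an execution of $h(W)$, move those readings and numbers $h(d)$ that lie in gaps into the chosen subsets, preserving order and equalities. By the first paragraph, the result is an execution of some $h'(W)$, $h'\in H$, along the same path. As in Lemma 4.1, it follows that the $\mathcal G$-policy $\pi'$ succeeds.

The type of $h$ for $\mathcal G$ is determined by the cells containing the numbers $h(d)$. The assignments of cells that occur are those that are weakly increasing, use no singleton twice, and place each $d$ within $[g_1(d),g_2(d)]$. List them and apply Lemma 2.3. ∎

Taking $g_1$ and $g_2$ to be the pointwise minimum and maximum of a tolerance gives a decidable sufficient condition for a plan to exist under that tolerance.

## 6 Robots that remember exact readings

Example 2.1 shows that policies can do more than plans. Let $\mathrm{Policy}(H)$ ask whether any policy succeeds on a given interval problem. In this section the lower bounds use singleton labels: a **read** records whether $y$ is below, equal to, or above each level. Lemma 3.1 is unaffected, and an arbitrary policy is a $\mathcal C$-policy for the partition into singletons.

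**Theorem 6.1 (exact readings).** *For a tolerance $H$, the problem $\mathrm{Policy}(H)$ is decidable if and only if the gain is constant. If the gain is constant and the offset is not, it is hard for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, and so is not primitive recursive.*

*Proof. Varying gain.* In the script of Theorem 5.1, replace each probe by a single **read**, and let "touches $d$" mean $y=d$. The conclusion of Lemma 3.2 about touched levels still holds, so a halting machine yields a plan. For a non-halting machine, the values $y=h^{-1}(z)$ serve as standard explanations for the partition into singletons. Hence no policy succeeds.

*Constant gain: decidability.* The case of one map is backchaining. Otherwise, normalize as in Section 4.1. After any history, let $I$ be the set of consistent pairs (offset, vertex). Its *rank* is the least number of further events within which a policy can succeed from $I$, or $\infty$ if there is none. For $f\in[0,1)$, put
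$$\lambda(f)=\{(k,w): k\in\{0,\dots,B\},\ (k+f,w)\in I\}.$$

Let $0=f_0<\dots<f_m$ list zero and the fractional parts of the readings so far, and put $f_{m+1}=1$. Then $\lambda$ is constant on each interval $(f_i,f_{i+1})$. Encode $I$ by the word whose $i$-th letter consists of $\lambda(f_i)$ and this constant. The alphabet is finite.

The effect of a reading on the word depends only on its integer part, clipped to $[-C-1,C+B+1]$, and the position of its fractional part among the $f_i$. So each word has a finite, computable set of successors.

Suppose the word of $I$ is a subsequence of the word of $I'$. Map each block $[f_i,f_{i+1})$ increasingly onto its matching block, and extend by $\varphi(k+f)=k+\varphi(f)$. Then $(b,w)\in I$ implies $(\varphi(b),w)\in I'$. Moreover, $\varphi(z)-\varphi(b)$ compares with each integer as $z-b$ does. A policy for $I'$, given $\varphi(z)$ in place of each reading $z$, is thus a policy for $I$. So the rank of $I$ is at most that of $I'$.

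If the initial rank is a finite number $N$, optimal actions and worst-case readings produce successive words of ranks $N,N-1,\dots,0$. None of these is a subsequence of a later one. The successor sequences from the initial word with this last property form a finitely branching tree.

By Higman's lemma [5], every infinite sequence of words over a finite alphabet contains a word that is a subsequence of a later one. The tree is therefore finite and can be computed. Its depth bounds $N$, and a search of the game to that depth decides the problem.

*Constant gain: hardness.* A *lossy channel system* is a finite automaton whose transitions send or receive letters on an initially empty queue that may lose letters. Deciding whether all its runs are finite is $\mathbf F_{\omega^\omega}$-complete [6, 7]. Losses can be postponed, so we may assume that receiving $\sigma$ removes any prefix ending in $\sigma$ and that no other losses occur.

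Use offsets in $[0,B]$ and the single level $0$. Besides the latest comparison, the memory holds a status: *free* (initially), *dead*, or a letter. At each step nature announces a transition from the current control state. If there is none, the script requires false. Transitions are translated as follows.

- Send $\sigma$: **read**; **require** status *free* and $y=0$. A free status becomes $\sigma$ if $y=0$, and *dead* if $y>0$.
- Receive $\sigma$: **read**; **require** status $\sigma$ and $y=0$. Any status becomes *dead* if $y\ge0$.

With singleton cells, each offset $b$ has exactly one explanation, given by $y=z-b$. By induction, the free offsets form a final segment of $[0,B]$, and finitely many offsets below it hold letters. Read in increasing order, these letters spell the queue. A credible send appends $\sigma$ at a free offset $z$. A credible receive selects an offset $z$ holding $\sigma$ and deletes all letters up to and including it.

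Credible transcripts therefore describe runs. Conversely, nature can realize any run by always sending at a free $z<B$. If all runs are finite, König's lemma bounds their length, and Lemma 3.1(a) gives a successful policy. Otherwise Lemma 3.1(b) shows there is none. ∎

## 7 Related work

The model, including interval labels and label maps, comes from [1]. Zhang and Shell [8] search jointly for sensor maps and plans over a finite observation set, but each of their plans is paired with its own map. Learning with uninterpreted sensors has been studied by Pierce and Kuipers [9] and by Censi [10]. Multi-environment MDPs and POMDPs [11, 12] also ask one policy to serve several models. Their families are finite and explicitly listed, whereas ours are continuous and the planner must choose its own quantization.

Our techniques have several ancestors. Challenges, and the use of hidden state to represent a tape, are standard in games of incomplete information and go back to Reif [2]. The treatment of fractional parts in Lemma 4.1 follows the regions of Alur and Dill [13]. The offset half of Theorem 6.1 adapts the word encodings and channel simulations developed for one-clock timed automata by Ouaknine and Worrell [14] and by Lasota and Walukiewicz [15].

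The closest precedents we know for Theorem 5.1 also concern timed systems. Miller [16] showed that irrational constants make reachability in timed automata undecidable. Bouyer et al. [17] and Bulychev et al. [18] proved undecidability for timed control when the controller's resources or observation predicates are not fixed in advance. Those plants contain clocks that can store the data of a computation. Our world has finitely many states, its constants are rational, and its unknown parameters never change.

## 8 Conclusion

Label maps that are individually harmless can be jointly destructive. For interval problems and polygonal tolerances of affine maps, an algorithm for recognizing this exists exactly when the gain is known. That boundary is the same for finite plans and for robots that store exact readings. A design tool that faces an uncertain gain must therefore give up something: it can fix the resolution in advance (Lemma 2.3), or forget that the distortion is affine (Theorem 5.4).

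These are worst-case results, and the hard instances are engineered. It remains open which natural classes of problems are easier, and what happens for non-convex families, for several independently distorted sensors, and for filters.
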